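\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\Avg}[1]{\left\|#1\right\|_{\mathrm{av}}}

\title{A Short Analysis of Momentum Methods for Stochastic\\ Multilevel Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the minimization of a composition of smooth non-convex functions from noisy values and Jacobians.
\citet{jiang26a} showed that their momentum method MML finds an $\epsilon$-stationary point with $\cO(\epsilon^{-4})$ samples, without average smoothness.
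Their proof compares each estimator with a target that depends on the estimator one level below, which leads to two coupled recursions.
We compare it with the exact value of its level instead.
One moving-average inequality then handles every level and the gradient, and a single scalar recursion remains.
This gives a short proof of their main theorem, for every momentum parameter and a wider range of learning rates, and of its normalized version.
The same inequality shows that MML keeps the optimal rate with batch size one.
Finally, we reprove the guarantee for their linearized method and show that its clipping step can be omitted.
\end{abstract}

\section{Introduction}
We consider the stochastic multi-level problem
\begin{align}
\min_x F(x)=f_T\circ\cdots\circ f_1(x),
\end{align}
in which each smooth map $f_i$ is observed through unbiased samples $f_i(\cdot;\xi)$ and $\nabla f_i(\cdot;\xi)$.
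Such objectives appear in risk-averse optimization and in the training of graph neural networks \citep{yang19,bala22}.
The chain rule needs the inner values $F_i(x)=f_i\circ\cdots\circ f_1(x)$, and replacing them with noisy values biases the gradient.

The MML method of \citet{jiang26a} keeps a moving average $u_i^k$ of each inner value and another of the gradient.
Their main result (Theorem~3.7 there) is the optimal $\cO(\epsilon^{-4})$ sample complexity of this method.
The proof studies the \emph{local residual} $u_i^k-f_i(u_{i-1}^k)$.
Its target $f_i(u_{i-1}^k)$ moves whenever the estimator below it moves, so the increments $u_i^{k+1}-u_i^k$ need a recursion of their own.
The two recursions are solved by a joint induction, and a further pass through the levels converts the residuals into the errors $u_i^k-F_i(x^k)$ that enter the gradient.
It is natural to ask: \emph{Can these last errors be bounded directly, with no residuals and no increments?}

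They can, because the target $F_i(x^k)$ moves only when $x^k$ moves.
If $\cE_i$ is the root mean square of $u_i^k-F_i(x^k)$ over the run and $D$ is that of $x^{k+1}-x^k$, we obtain
\begin{align*}
\cE_i\le L_f\,\cE_{i-1}+L_f^i\,D/\alpha+\text{noise},\qquad \cE_0=0,
\end{align*}
where $L_f$ is the Lipschitz constant of a level and $\alpha$ is the momentum parameter.
Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \citet{jiang26a} from this recursion (Theorem~\ref{T1}). The proof is in Appendices~\ref{A1}--\ref{A3}. It covers all of their parameter choices, and the normalized variant follows in a few lines (Theorem~\ref{T2}).
\item We show that MML has the same sample complexity with batch size one (Theorem~\ref{T3}). We also recover their theorem on the linearized method MMLFA, with or without clipping (Theorem~\ref{T4}). The main theorem does not depend on these extensions.
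\item All proofs allow a value and a Jacobian to be computed from the same sample, as the algorithms prescribe. Appendix~\ref{dep} explains why this requires care.
\end{itemize}

\section{Related Work}
We review earlier rates first, and then the arguments closest to ours.

\subsection{Multi-level Optimization}
\citet{yang19} obtained a sample complexity whose exponent grows with $T$.
For two levels, \citet{ghadimi20} reached $\cO(\epsilon^{-4})$ by averaging both the inner value and the gradient.
\citet{bala22} extended that method to $T$ levels, reporting $\cO(\epsilon^{-6})$ with mini-batches and $\cO(\epsilon^{-4})$ with a linear correction motivated by \citet{rusz21}; \citet{jiang26a} dispute a step of that analysis.
Under additional regularity of the sampled functions, \citet{chen21} and \citet{zhang21} obtained $\cO(\epsilon^{-4})$ and $\cO(\epsilon^{-3})$, respectively.
The algorithms studied here are those of \citet{jiang26a}, and \citet{jiang26b} use the MML estimators in a projection-free method.

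\subsection{Analysis of Coupled Moving Averages}
The one-step error bound for a moving average goes back at least to \citet{wang17}, and our Lemma~\ref{L1} is a time-summed form of it.
\citet{bala22} and \citet{jiang26a} apply this bound to local residuals and deduce the distance to $F_i(x^k)$ afterwards.
Our simplification is to apply it to that distance itself.
The descent steps that finish the proofs are standard and are the ones used by \citet{jiang26a}; for the normalized step, see \citet{cutkosky20}.

In multi-sequence stochastic approximation, \citet{shen22} already obtained a batch-free $\cO(\epsilon^{-4})$ rate for plain nested averages, with independent samples and no gradient momentum, by exploiting the smoothness of the targets.
\citet{huang24} removed this smoothness requirement for general coupled sequences with martingale-difference noise.
Both papers state their tracking bounds for local residuals.
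The rate in Theorem~\ref{T3} is therefore known for closely related schemes; we add a short derivation that applies to MML as written.

\section{Momentum-based Multi-level Analysis}
This section states the assumptions, recalls MML, and gives the two lemmas from which its guarantees follow.

\subsection{Assumptions}
Let $f_i:\mathbb{R}^{d_{i-1}}\to\mathbb{R}^{d_i}$ with $d_T=1$, let $\nabla f_i$ be the transposed Jacobian, and put $F_0(x)=x$.
We write $\Norm{\cdot}$ for the Euclidean or operator norm and $\Norm{\cdot}_{\mathrm F}$ for the Frobenius norm.
The assumptions are those of \citet{jiang26a}.

\begin{ass}\label{as1}
The starting point satisfies $F(x^1)-\inf_xF(x)\le\Delta_F$.
\end{ass}
\begin{ass}\label{as2}
Each $f_i$ is $L_f$-Lipschitz and each $\nabla f_i$ is $L_J$-Lipschitz, where $L_f,L_J>0$.
\end{ass}
\noindent\textbf{Remark:}
Let $H(v_0,\dots,v_{T-1})=\nabla f_1(v_0)\cdots\nabla f_T(v_{T-1})$, so that $\nabla F(x)=H(F_0(x),\dots,F_{T-1}(x))$.
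Changing one factor at a time gives
\begin{align}\label{H}
\Norm{H(v)-H(v')}\le L_JL_f^{T-1}\sum_{i=0}^{T-1}\Norm{v_i-v_i'}.
\end{align}
Since $F_i$ is $L_f^i$-Lipschitz, $\nabla F$ is $L_F$-Lipschitz with $L_F=L_JL_f^{T-1}S$ and $S=\sum_{i=0}^{T-1}L_f^i\ge1$.
This is the same $L_F$ as in \citet{jiang26a}.

\begin{ass}\label{as3}
All samples are drawn independently. For every $i$ and $v$, the estimates $f_i(v;\xi)$ and $\nabla f_i(v;\xi)$ have means $f_i(v)$ and $\nabla f_i(v)$, and
\begin{align*}
\E\Norm{f_i(v;\xi)-f_i(v)}^2\le\sigma^2,\qquad \E\Norm{\nabla f_i(v;\xi)-\nabla f_i(v)}_{\mathrm F}^2\le\sigma^2 .
\end{align*}
\end{ass}
\noindent\textbf{Remark:}
\citet{jiang26a} leave the matrix norm unspecified, and we measure the variance as \citet{bala22} do. Another choice only rescales $\sigma$.
We put $M=L_f+\sigma$, so that $\E\Norm{\nabla f_i(v;\xi)}^2\le M^2$.
Constants hidden in $\cO(\cdot)$ may depend on $T,L_f,L_J,\sigma,\Delta_F$.

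\subsection{The Proposed Analysis}
Fix $\alpha\in(0,1]$ and $\eta>0$. With $u_0^k=x^k$, the MML estimators for $k\ge2$ are
\begin{align}
u_i^k&=(1-\alpha)u_i^{k-1}+\frac{\alpha}{B_1}\sum_{j=1}^{B_1}f_i(u_{i-1}^k;\xi_{i,j}^k),\label{u}\\
z^k&=(1-\alpha)z^{k-1}+\frac{\alpha}{B_1}\sum_{j=1}^{B_1}P_{T,j}^k,
\qquad P_{i,j}^k=\nabla f_1(u_0^k;\xi_{1,j}^k)\cdots\nabla f_i(u_{i-1}^k;\xi_{i,j}^k),\label{z}
\end{align}
where $P_{0,j}^k=I$.
For $k=1$, the same formulas are used with $\alpha$ replaced by $1$ and $B_1$ by $B_0$.

\begin{algorithm}[ht]
\caption{MML \citep{jiang26a}}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Form $u_1^k,\dots,u_T^k$ in this order by (\ref{u}), and then $z^k$ by (\ref{z})
\STATE (v1) $x^{k+1}=x^k-\eta z^k$
\STATE (v2) $x^{k+1}=x^k-\eta z^k/\|z^k\|$, with $0/0=0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\E_k$ denote expectation given the samples of steps $1,\dots,k-1$, which determine $x^k$.
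The point $u_{i-1}^k$ is fixed before the level-$i$ samples of step $k$ are drawn. Conditioning on one level at a time therefore gives
\begin{align}\label{P}
\E_k\|P_{i,j}^k\|^2\le M^{2i}.
\end{align}
For a random vector or matrix $X$ and a random sequence $a=(a^1,\dots,a^K)$, define
\begin{align*}
\Norm{X}_{L^2}^2=\E\Norm{X}^2,\qquad
\Avg{a}^2=\frac1K\sum_{k=1}^K\E\|a^k\|^2,\qquad
D^2=\frac1K\sum_{k=1}^K\E\|x^{k+1}-x^k\|^2 .
\end{align*}
Both norms obey the triangle inequality, and by induction they are finite for all iterates.
For a map $\Phi$, we write $\Phi(x)$ for the sequence $(\Phi(x^k))_k$.
The first lemma says how well a moving average follows such a sequence.

\begin{lemma}\label{L1}
Let $\Phi$ be an $L$-Lipschitz vector-valued map, and let $m,p,n$ be square-integrable sequences with $m^k=(1-\alpha)m^{k-1}+\alpha(p^k+n^k)$ for $k\ge2$.
Suppose that, for $k\ge 2$, $n^k$ has mean zero given $(m^{k-1},p^k,x^{k-1},x^k)$ and $\|n^k\|_{L^2}\le s$. Then
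\begin{align*}
\Avg{m-\Phi(x)}\le\Avg{p-\Phi(x)}+\frac{LD}{\alpha}+\sqrt{\alpha}\,s+\frac{\|m^1-\Phi(x^1)\|_{L^2}}{\sqrt{\alpha K}}.
\end{align*}
\end{lemma}
\noindent\textbf{Remark:}
The input error $\Avg{p-\Phi(x)}$ has coefficient one, so the lemma can be chained through the levels without accumulating powers of $1/\alpha$. The term $p^1$ may be chosen freely.

We apply Lemma~\ref{L1} with $\Phi=F_1,\dots,F_{T-1}$ and then with $\Phi=\nabla F$.

\begin{lemma}\label{L2}
Let $\cE_i=\Avg{u_i-F_i(x)}$, $\rho=\sqrt{\alpha/B_1}+1/\sqrt{\alpha K}$, and $V=2M^T+TL_FS\sigma$.
Under Assumptions~\ref{as2} and~\ref{as3}, both versions of MML satisfy
\begin{align}
\sum_{i=1}^{T-1}\cE_i&\le(T-1)S\left(\frac D\alpha+S\sigma\rho\right),\label{val}\\
\Avg{z-\nabla F(x)}&\le\frac{TL_FD}{\alpha}+V\left(\frac1{\sqrt{B_1}}+\frac1{\sqrt{\alpha K}}\right).\label{grad}
\end{align}
\end{lemma}

For MML-v1 we have $D=\eta\Avg{z}$, so the decrease of $F$ absorbs the first term of (\ref{grad}). This gives the main theorem.

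\begin{theorem}\label{T1}
Let Assumptions~\ref{as1}--\ref{as3} hold. For any $\alpha\in(0,1]$, $B_0,B_1\ge1$, and $\eta\le\alpha/(2TL_F)$, MML-v1 satisfies
\begin{align*}
\frac1K\sum_{k=1}^K\E\|\nabla F(x^k)\|^2\le\frac{2\Delta_F}{\eta K}+4V^2\left(\frac1{B_1}+\frac1{\alpha K}\right).
\end{align*}
In particular, constant $B_0,\alpha,\eta$ and $B_1=\Theta(K)$ give $\frac1K\sum_{k=1}^K\E\|\nabla F(x^k)\|=\cO(K^{-1/2})$.
\end{theorem}
\noindent\textbf{Remark:}
The last statement is Theorem~3.7 of \citet{jiang26a}.
Accuracy $\epsilon$ takes $\cO(\epsilon^{-2})$ steps and $\cO(\epsilon^{-4})$ samples, which is optimal already for $T=1$ \citep{arjevani23}.
Their proof requires $B_1\le\alpha^2B_0K$ and $\eta\le\alpha/\big(4L_F(1+T\sum_{i=1}^{T-1}C_i)^{1/2}\big)$, where $C_0=1$ and $C_{i+1}=5+6L_f^2C_i$.
Since $1+5T(T-1)\ge T^2$, our range of $\eta$ contains theirs.
For $L_f=1$, their limit on $\eta$ is exponentially small in $T$, while ours is $\alpha/(2T^2L_J)$.

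For the normalized update we have $D\le\eta$, and nothing needs to be absorbed.

\begin{theorem}\label{T2}
Let Assumptions~\ref{as1}--\ref{as3} hold. For any $\alpha\in(0,1]$, $B_0,B_1\ge1$, and $\eta>0$, MML-v2 satisfies
\begin{align*}
\frac1K\sum_{k=1}^K\E\|\nabla F(x^k)\|\le\frac{\Delta_F}{\eta K}+\frac{3TL_F\eta}{\alpha}+2V\left(\frac1{\sqrt{B_1}}+\frac1{\sqrt{\alpha K}}\right).
\end{align*}
\end{theorem}
\noindent\textbf{Remark:}
For $K\ge4$, the choice $B_0=1$, $B_1=\lfloor K/4\rfloor$, $\eta=K^{-1/2}$ with any constant $\alpha$ gives $\cO(K^{-1/2})$ and involves no problem constants. This is Theorem~3.8 of \citet{jiang26a}.

\section{Momentum-based Multi-level Analysis without Batches}
We now take $B_0=B_1=1$ and drop the index $j$, so that $\rho=\sqrt\alpha+1/\sqrt{\alpha K}$.
For this regime, \citet{jiang26a} introduce MMLFA. It is MML-v1 with (\ref{u}) replaced by
\begin{align}\label{u+}
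\begin{split}
\tilde u_i^k&=\alpha f_i(u_{i-1}^k;\xi_i^k)+(1-\alpha)\left(u_i^{k-1}+\nabla f_i(u_{i-1}^k;\xi_i^k)^\top(u_{i-1}^k-u_{i-1}^{k-1})\right),\\
u_i^k&=\operatorname{Clip}_C[\tilde u_i^k],
\end{split}
\end{align}
where $\tilde u_i^1=f_i(u_{i-1}^1;\xi_i^1)$ and $\operatorname{Clip}_C$ projects onto the ball of radius $C$ about the origin.
Inequality (\ref{P}) holds for this method too, for the same reason.

The noise term in (\ref{val}) is already small when $1/K\ll\alpha\ll1$.
Only the term $1/\sqrt{B_1}$ in (\ref{grad}) is not, and we remove it by centering the gradient sample before using Lemma~\ref{L1}.
Write $\theta_i^k=\|\nabla f_i(u_{i-1}^k)-\nabla f_i(F_{i-1}(x^k))\|$.

\begin{lemma}\label{L3}
Under Assumptions~\ref{as2} and~\ref{as3}, both MML with $B_0=B_1=1$ and MMLFA satisfy
\begin{align*}
\Avg{z-\nabla F(x)}\le M^{T-1}\sum_{i=1}^T\Avg{\theta_i}+\frac{L_FD}{\alpha}+2M^T\rho .
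\end{align*}
\end{lemma}

Combining this lemma with (\ref{val}) shows that MML needs no modification.

\begin{theorem}\label{T3}
Let Assumptions~\ref{as1}--\ref{as3} hold, and set $B_0=B_1=1$, $\alpha=K^{-1/2}$, and $L_M=L_JM^{T-1}S$.
Then MML-v1 with $\eta=\alpha/(2TL_M)$ and MML-v2 with $\eta=K^{-3/4}$ both satisfy
\begin{align*}
\frac1K\sum_{k=1}^K\E\|\nabla F(x^k)\|=\cO(K^{-1/4}).
\end{align*}
\end{theorem}
\noindent\textbf{Remark:}
In the analysis of \citet{jiang26a}, sampling noise moves the target $f_i(u_{i-1}^k)$ by order $\alpha\sigma/\sqrt{B_1}$ per step.
Treating this motion as drift costs a factor $1/\alpha$, which is the source of their batch requirement.
Our target does not have this motion.

For MMLFA, local residuals are the natural quantity, since the update is built from the increments.
Because $\theta_i^k\le2L_f$, large residuals need not be penalized quadratically.
We measure them with the function $\sqrt{1+\|r\|^2}-1$, familiar from robust estimation \citep{charb97}, and obtain a bound that does not involve $C$.

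\begin{lemma}\label{L4}
Let Assumptions~\ref{as2} and~\ref{as3} hold. Run MMLFA with $\alpha\in(0,1]$, $\eta\le\alpha/(2L_F)$, and a threshold $C\in(0,\infty]$ such that $\|f_i(u_{i-1}^k)\|\le C$ almost surely for all $i,k$.
Then $\sum_{i=1}^T\Avg{\theta_i}\le c\rho$, where $c$ depends only on $T,L_f,L_J,\sigma$.
\end{lemma}

\begin{theorem}\label{T4}
Under Assumption~\ref{as1} and the conditions of Lemma~\ref{L4}, MMLFA with $\alpha,\eta=\Theta(K^{-1/2})$ satisfies, uniformly in $C$,
\begin{align*}
\frac1K\sum_{k=1}^K\E\|\nabla F(x^k)\|=\cO(K^{-1/4}).
\end{align*}
\end{theorem}
\noindent\textbf{Remark:}
For finite $C$, this is Theorem~4.4 of \citet{jiang26a}. For $C=\infty$, there is no clipping and the boundedness condition is vacuous.

\section{Conclusion}
We analyzed nested momentum estimators by comparing each one with the exact value of its level.
The optimal sample complexity of MML then follows from one moving-average inequality, one scalar recursion, and the usual descent step.
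The same inequality gives the optimal rate with batch size one, and a separate bound on the residuals extends the analysis to MMLFA without clipping.

\appendix

\section{Proof of Lemma~\ref{L1}}\label{A1}
Put $e^k=m^k-\Phi(x^k)$ and $b^1=0$. For $k\ge2$,
\begin{align*}
e^k=(1-\alpha)e^{k-1}+\alpha b^k+\alpha n^k,\qquad
b^k=p^k-\Phi(x^k)-\frac{1-\alpha}{\alpha}\left(\Phi(x^k)-\Phi(x^{k-1})\right).
\end{align*}
Since $n^k$ is conditionally centered and $\Norm{\cdot}^2$ is convex,
\begin{align*}
\E\|e^k\|^2\le(1-\alpha)\E\|e^{k-1}\|^2+\alpha\E\|b^k\|^2+\alpha^2s^2 .
\end{align*}
Summing over $k=2,\dots,K$ and dividing by $\alpha K$ gives $\Avg{e}^2\le\Avg{b}^2+\alpha s^2+\E\|e^1\|^2/(\alpha K)$.
Take square roots and use $\Avg{b}\le\Avg{p-\Phi(x)}+LD/\alpha$. \qed

\section{Proof of Lemma~\ref{L2}}\label{A2}
\paragraph{Function values.}
At the first step, $\|u_i^1-F_i(x^1)\|_{L^2}\le\sigma+L_f\|u_{i-1}^1-F_{i-1}(x^1)\|_{L^2}$, so each initial error is at most $S\sigma$.
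Apply Lemma~\ref{L1} to $m=u_i$ with $\Phi=F_i$, $p^k=f_i(u_{i-1}^k)$, and $s=\sigma/\sqrt{B_1}$.
Since $\|p^k-F_i(x^k)\|\le L_f\|u_{i-1}^k-F_{i-1}(x^k)\|$, we get
\begin{align*}
\cE_i\le L_f\,\cE_{i-1}+L_f^iD/\alpha+S\sigma\rho,\qquad\cE_0=0 .
\end{align*}
Hence $\cE_i\le iL_f^iD/\alpha+S^2\sigma\rho$, and summing over $i\le T-1$ proves (\ref{val}).

\paragraph{Mini-batch error.}
Fix $k\ge2$ and omit it from the notation. Let $Q_i=\frac1{B_1}\sum_jP_{i,j}$. Then
\begin{align*}
Q_i-Q_{i-1}\nabla f_i(u_{i-1})=\frac1{B_1}\sum_{j=1}^{B_1}P_{i-1,j}\left(\nabla f_i(u_{i-1};\xi_{i,j})-\nabla f_i(u_{i-1})\right).
\end{align*}
Given all samples drawn before level $i$, the summands are independent and centered, so they are orthogonal in the Frobenius inner product.
By $\|PX\|_{\mathrm F}\le\|P\|\|X\|_{\mathrm F}$ and (\ref{P}), the $L^2$ norm of the right side is at most $\sigma M^{i-1}/\sqrt{B_1}$.
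Multiply on the right by $\nabla f_{i+1}(u_i)\cdots\nabla f_T(u_{T-1})$, whose norm never exceeds $L_f^{T-i}$, and sum over $i$.
The left sides telescope, so
\begin{align}\label{batch}
\Norm{Q_T-H(u_0,\dots,u_{T-1})}_{L^2}\le\sum_{i=1}^T\frac{\sigma M^{i-1}L_f^{T-i}}{\sqrt{B_1}}=\frac{M^T-L_f^T}{\sqrt{B_1}}.
\end{align}

\paragraph{Gradient.}
Apply Lemma~\ref{L1} to $m=z$ with $\Phi=\nabla F$, $n=0$, $p^1=\nabla F(x^1)$, and $p^k=Q_T^k$ for $k\ge2$.
The initial error is at most $M^T+L_f^T\le2M^T$ by (\ref{P}).
Bounding $\Avg{p-\nabla F(x)}$ by (\ref{batch}) and (\ref{H}), we obtain
\begin{align*}
\Avg{z-\nabla F(x)}\le\frac{M^T}{\sqrt{B_1}}+L_JL_f^{T-1}\sum_{i=1}^{T-1}\cE_i+\frac{L_FD}{\alpha}+\frac{2M^T}{\sqrt{\alpha K}}.
\end{align*}
By (\ref{val}), the second term is at most $(T-1)L_F(D/\alpha+S\sigma\rho)$.
Since $\rho\le1/\sqrt{B_1}+1/\sqrt{\alpha K}$, this proves (\ref{grad}). \qed

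\section{Proof of Theorem~\ref{T1}}\label{A3}
Suppose that, for some $\kappa\ge L_F$ and $\gamma\ge0$,
\begin{align}\label{gen}
\Avg{z-\nabla F(x)}\le\kappa D/\alpha+\gamma,
\end{align}
and let $\eta\le\alpha/(2\kappa)$. Then $\eta L_F\le1/2$, and smoothness gives
\begin{align*}
F(x^{k+1})-F(x^k)&\le-\eta\langle\nabla F(x^k),z^k\rangle+\frac\eta4\|z^k\|^2\\
&=\frac\eta2\left(\|z^k-\nabla F(x^k)\|^2-\|\nabla F(x^k)\|^2-\frac12\|z^k\|^2\right).
\end{align*}
Sum over $k$ and take expectations. Since $D=\eta\Avg{z}$, the right side of (\ref{gen}) is at most $\frac12\Avg{z}+\gamma$, and so
\begin{align}\label{d1}
\Avg{\nabla F(x)}^2\le\frac{2\Delta_F}{\eta K}+\left(\frac12\Avg{z}+\gamma\right)^2-\frac12\Avg{z}^2\le\frac{2\Delta_F}{\eta K}+2\gamma^2 .
\end{align}
By (\ref{grad}), we may take $\kappa=TL_F$ and $\gamma=V(1/\sqrt{B_1}+1/\sqrt{\alpha K})$, which gives the stated bound.
The last claim follows from $\frac1K\sum_k\E\|\nabla F(x^k)\|\le\Avg{\nabla F(x)}$. \qed

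\section{Proof of Theorem~\ref{T2}}
For any vectors $g$ and $z$, including $z=0$, we have $\langle g,z/\|z\|\rangle\ge\|z\|-\|z-g\|\ge\|g\|-2\|z-g\|$.
Smoothness therefore gives
\begin{align*}
F(x^{k+1})-F(x^k)\le-\eta\|\nabla F(x^k)\|+2\eta\|z^k-\nabla F(x^k)\|+L_F\eta^2/2 .
\end{align*}
Sum over $k$ and take expectations. If (\ref{gen}) holds, then $D\le\eta$ and $L_F\le\kappa/\alpha$ yield
\begin{align}\label{d2}
\frac1K\sum_{k=1}^K\E\|\nabla F(x^k)\|\le\frac{\Delta_F}{\eta K}+\frac{3\kappa\eta}{\alpha}+2\gamma .
\end{align}
It remains to take $\kappa$ and $\gamma$ from (\ref{grad}), as before. \qed

\section{Proof of Lemma~\ref{L3}}
Fix $k\ge2$ and let $A_i=\nabla f_i(F_{i-1}(x^k))$. These matrices do not depend on the samples of step $k$. Telescoping gives
\begin{align*}
P_T^k-\nabla F(x^k)=\sum_{i=1}^TP_{i-1}^k\left(\nabla f_i(u_{i-1}^k;\xi_i^k)-A_i\right)A_{i+1}\cdots A_T .
\end{align*}
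In the $i$th term, averaging over $\xi_i^k$ first replaces $\nabla f_i(u_{i-1}^k;\xi_i^k)$ by $\nabla f_i(u_{i-1}^k)$.
By Cauchy--Schwarz and (\ref{P}), the vector $p^k=\E_kP_T^k$ thus satisfies
\begin{align*}
\|p^k-\nabla F(x^k)\|\le\sum_{i=1}^TL_f^{T-i}\,\E_k\left[\|P_{i-1}^k\|\,\theta_i^k\right]\le M^{T-1}\sum_{i=1}^T\left(\E_k(\theta_i^k)^2\right)^{1/2}.
\end{align*}
With $p^1=\nabla F(x^1)$, this gives $\Avg{p-\nabla F(x)}\le M^{T-1}\sum_i\Avg{\theta_i}$.
Now apply Lemma~\ref{L1} to $m=z$ with $\Phi=\nabla F$ and $n^k=P_T^k-p^k$.
By (\ref{P}), we may take $s=M^T$, and the initial error is at most $2M^T$. \qed

\section{Proof of Theorem~\ref{T3}}
We have $\Avg{\theta_i}\le L_J\cE_{i-1}$ and $L_F\le L_M$.
Lemma~\ref{L3} and (\ref{val}) therefore give (\ref{gen}) with $\kappa=TL_M$ and $\gamma=(2M^T+TL_MS\sigma)\rho$.
Here $\rho=2K^{-1/4}$, so the two claims follow from (\ref{d1}) and (\ref{d2}). \qed

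\section{Proof of Lemma~\ref{L4}}
Let $r_i^k=u_i^k-f_i(u_{i-1}^k)$. At a fixed level $i$, write $v^k=u_{i-1}^k$ and $\delta^k=v^k-v^{k-1}$. For $k\ge2$, update (\ref{u+}) reads
\begin{align}\label{res}
\tilde u_i^k-f_i(v^k)=(1-\alpha)(r_i^{k-1}+R^k)+N^k,
\end{align}
where
\begin{align*}
R^k&=f_i(v^{k-1})-f_i(v^k)+\nabla f_i(v^k)^\top\delta^k,\\
N^k&=\alpha\left(f_i(v^k;\xi_i^k)-f_i(v^k)\right)+(1-\alpha)\left(\nabla f_i(v^k;\xi_i^k)-\nabla f_i(v^k)\right)^\top\delta^k .
\end{align*}
Assumption~\ref{as2} gives $\|R^k\|\le\min\{2L_f\|\delta^k\|,L_J\|\delta^k\|^2/2\}$.
By Assumption~\ref{as3}, $N^k$ is centered given all samples drawn before $\xi_i^k$, and $\|N^k\|_{L^2}\le\sigma(\alpha+\|\delta^k\|_{L^2})$.
Clipping does not increase the distance to $f_i(v^k)$ or to $u_i^{k-1}$, since both lie in the ball.

\paragraph{Increments.}
We show by induction on $i$ that $\|u_i^k-u_i^{k-1}\|_{L^2}\le a_i\alpha$ for all $k\ge2$, with $a_i$ depending only on $T,L_f,L_J,\sigma$.
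By (\ref{P}) and convexity, $\|z^k\|_{L^2}\le M^T$, so we may take $a_0=M^T/(2L_F)$.
Given $a_{i-1}$, put $b_i=2L_fa_{i-1}+\sigma(1+a_{i-1})$, so that $\|R^k\|_{L^2}+\|N^k\|_{L^2}\le b_i\alpha$.
Then (\ref{res}) gives $\|r_i^k\|_{L^2}\le(1-\alpha)\|r_i^{k-1}\|_{L^2}+b_i\alpha$.
Since $\|r_i^1\|_{L^2}\le\sigma\le b_i$, we have $\|r_i^k\|_{L^2}\le b_i$ for all $k$. The identity
\begin{align*}
\tilde u_i^k-u_i^{k-1}=-\alpha r_i^{k-1}+(1-\alpha)R^k+N^k+f_i(v^k)-f_i(v^{k-1})
\end{align*}
now shows that $a_i=2b_i+L_fa_{i-1}$ works.

\paragraph{Residuals.}
The function $h(r)=\sqrt{1+\|r\|^2}-1$ is convex and increasing in $\|r\|$.
Both $h$ and $\nabla h$ are $1$-Lipschitz, and $\frac13\min\{1,\|r\|^2\}\le h(r)\le\frac12\|r\|^2$.
In (\ref{res}), we remove $N^k$ by smoothness and centering, remove $R^k$ by the Lipschitz property, and use $h((1-\alpha)r)\le(1-\alpha)h(r)$. This gives
\begin{align*}
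\E h(r_i^k)&\le(1-\alpha)\E h(r_i^{k-1})+\E\|R^k\|+\tfrac12\E\|N^k\|^2\\
&\le(1-\alpha)\E h(r_i^{k-1})+\tfrac12(L_Ja_{i-1}^2+b_i^2)\alpha^2 .
\end{align*}
Summing over $k$ and using $\E h(r_i^1)\le\sigma^2/2$, we obtain
\begin{align}\label{trunc}
\Avg{\min\{1,\|r_i\|\}}^2\le\frac32\left(\frac{\sigma^2}{\alpha K}+(L_Ja_{i-1}^2+b_i^2)\alpha\right)\le\frac32(L_Ja_{i-1}^2+b_i^2)\rho^2.
\end{align}

\paragraph{Jacobians.}
Unrolling $\|u_i^k-F_i(x^k)\|\le L_f\|u_{i-1}^k-F_{i-1}(x^k)\|+\|r_i^k\|$ bounds the left side by $S\sum_{l\le i}\|r_l^k\|$. Hence
\begin{align*}
\theta_i^k\le\min\Big\{2L_f,\ L_JS\sum_{l<i}\|r_l^k\|\Big\}\le(2L_f+L_JS)\sum_{l<i}\min\{1,\|r_l^k\|\},
\end{align*}
and the lemma follows from (\ref{trunc}). \qed

\section{Proof of Theorem~\ref{T4}}
Lemmas~\ref{L3} and~\ref{L4} give (\ref{gen}) with $\kappa=L_F$ and $\gamma=(cM^{T-1}+2M^T)\rho$.
Since $\eta\le\alpha/(2L_F)$, inequality (\ref{d1}) applies and yields
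\begin{align*}
\Avg{\nabla F(x)}^2=\cO\left(\frac1{\eta K}+\alpha+\frac1{\alpha K}\right)=\cO(K^{-1/2}).
\end{align*}
Taking square roots completes the proof. \qed

\section{Dependence between Values and Jacobians}\label{dep}
In (\ref{u}) and (\ref{z}), the sample $\xi_{i,j}^k$ enters both the $i$th Jacobian and the point $u_i^k$ at which the next Jacobian is evaluated.
As a result, $P_{T,j}^k-H(u_0^k,\dots,u_{T-1}^k)$ need not be centered.
For example, take $T=2$, $\alpha=B_1=1$, $f_1(x;\xi)=(1+\xi)\sin x$ with a uniform sign $\xi$, and the noiseless outer function $f_2(u)=-\cos u$.
At $x^k=x$, the difference equals $\xi\cos x\,\sin((1+\xi)\sin x)$. Its mean is $\frac12\cos x\,\sin(2\sin x)$, which is nonzero at $x=\pi/4$.

The proof of Lemma~3.6 in \citet{jiang26a} omits the cross term involving this difference, which is justified when values and Jacobians use separate samples.
Our Lemmas~\ref{L2} and~\ref{L3} do not assume that the difference is centered, so their three theorems also hold with shared samples.
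Separate samples are the special case in which $\xi$ has two independent components.

\end{document}
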